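# An exact safeguard criterion for variable step sizes in the relaxed Douglas-Rachford algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Douglas-Rachford algorithm with variable step sizes $c_n$, and with relaxation factors bounded away from $0$ and $2$, for solvable inclusions with two maximal monotone operators in Hilbert spaces. The steps are usually required to have bounded variation. We prove weak convergence whenever $(\log c_n)$ is the sum of a sequence of bounded variation and a square summable sequence. For nonincreasing $(\eta_n)$ and $(\tau_n)$, the safeguard $|\log(c_n/c)|\le\eta_n$, $|\log(c_{n+1}/c_n)|\le\tau_n$ guarantees convergence for all such inclusions if and only if $\sum_n\min\{\tau_n,\eta_n^2\}<\infty$. The sufficient condition also covers the alternating direction method of multipliers. For that method, a bound on the increments alone must be summable if it is to work in every Hilbert space, and convergent steps can give unbounded iterates even in the plane.

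**Keywords:** maximal monotone operator, proximal point algorithm, Douglas-Rachford algorithm, variable step size, alternating direction method of multipliers

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$. We write $G(A)$ for the graph of $A$, $J_{cA}=(I+cA)^{-1}$ for its resolvent, and $N_W$ for the normal cone operator of a closed convex set $W$. The inclusion $0\in Ax+Bx$ is solvable exactly when the set
$$S=\{(x,a): a\in Ax,\ -a\in Bx\}$$
is nonempty.

For $A=0$, the classical method is the proximal point algorithm [1] and its relaxed form (RPPA) [2]:
$$x_{n+1}=(1-\rho_n)x_n+\rho_nJ_{c_nB}(x_n).\tag{1.1}$$
Wang and Wang [3] gave two weak convergence theorems for inexact versions of (1.1). The first [3, Theorem 6] admits the square summable relative errors of Han and He [4], provided that $\inf_n c_n>0$ and
$$0<\delta\le\rho_n\le2-\delta.\tag{1.2}$$
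The second [3, Theorem 7], which goes back to Marino and Xu [5], admits more general $\rho_n$ when
$$0<\underline c\le c_n\le\bar c,\qquad\sum_n|c_{n+1}-c_n|<\infty.\tag{1.3}$$

For two operators, the corresponding method is the relaxed Douglas-Rachford algorithm (DRA) [2, 6]. Starting from $(x_0,a_0)\in G(A)$, it computes
$$\begin{cases}y_n+c_nb_n=x_n-c_na_n,& b_n\in By_n,\\ x_{n+1}+c_na_{n+1}=x_n+c_na_n-\rho_n(x_n-y_n)+e_n,& a_{n+1}\in Ax_{n+1}.\end{cases}\tag{1.4}$$
Each line is one resolvent evaluation. The errors $e_n$ are zero unless stated otherwise. The DRA reduces to (1.1) when $A=0$, and it contains the alternating direction method of multipliers (ADMM) [7].

The speed of (1.4) depends strongly on the step size, which is therefore often tuned during the run (see [8, Section 3.4.1]). To retain convergence, the tuning is restricted by a safeguard. In 2000, He, Yang and Wang [9] proved the convergence of the ADMM when the relative changes of the step are summable, which amounts to (1.3). Lorenz and Tran-Dinh [10] treated general maximal monotone operators under (1.3). Conditions of this type have since been carried over to other splitting methods [11, 12]. We know of no general convergence theorem for (1.4) that goes beyond bounded variation.

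Our starting point is the estimate $\|J_{sB}x-J_{rB}x\|\le|1-s/r|\,\|x-J_{rB}x\|$ of [3, Lemma 4]. It says that using a wrong step size amounts to making a relative error. This suggests merging the hypotheses of the two theorems in [3] into one condition on $\gamma_n:=\log c_n$:
$$\text{there is a real sequence }(\beta_n)\text{ with }\quad\sum_n|\beta_{n+1}-\beta_n|+\sum_n(\gamma_n-\beta_n)^2<\infty.\tag{1.5}$$
We show that (1.2) and (1.5) imply weak convergence whenever $S\neq\emptyset$ (Theorem 7). For instance, one may take $\gamma_n=\pm(n+1)^{-0.51}$ with arbitrary signs.

Our main result is that the safeguards obtained in this way cannot be improved. Let $\gamma\in\mathbb R$, let $(\eta_n)$ and $(\tau_n)$ be nonnegative and nonincreasing, and allow all steps with
$$|\gamma_n-\gamma|\le\eta_n,\qquad|\gamma_{n+1}-\gamma_n|\le\tau_n.\tag{1.6}$$
Under (1.2), this safeguard guarantees convergence for all solvable problems in all Hilbert spaces if and only if
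$$\sum_n\min\{\tau_n,\eta_n^2\}<\infty\tag{1.7}$$
(Theorem 8). This characterizes safeguards; we do not claim that (1.5) is necessary for an individual sequence of steps. Section 4 deals with convex minimization and the ADMM.

## 2. Some lemmas

From now on $\gamma_n=\log c_n$, and $(\rho_n)$ is a given sequence satisfying (1.2). The first two lemmas collect standard facts.

**Lemma 1** ([13, Lemmas 5.31 and 2.47]). *(1) Let $V_n,s_n,\alpha_n\ge0$ satisfy $\sum_n\alpha_n<\infty$ and $V_{n+1}\le(1+\alpha_n)V_n-s_n$. Then $(V_n)$ converges and $\sum_ns_n<\infty$.*

*(2) Let $\emptyset\ne Z\subset H$. If $\lim_n\|z_n-z\|$ exists for each $z\in Z$, and all weak cluster points of $(z_n)$ lie in $Z$, then $(z_n)$ converges weakly.*

**Lemma 2.** *Consider (1.4) with arbitrary errors.*

*(1) If $(x,a),(x',a')\in G(A)$ and $c>0$, then $\|x-x'\|^2+c^2\|a-a'\|^2\le\|x-x'+c(a-a')\|^2$.*

*(2) If $(x^*,a^*)\in S$ and $z_n=x_n-x^*+c_n(a_n-a^*)$, then $\langle z_n,x_n-y_n\rangle\ge\|x_n-y_n\|^2$.*

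*(3) If $\inf_nc_n>0$ and $x_n-y_n\to0$, then every weak cluster point of $(x_n,a_n)$ lies in $S$.*

*Proof.* Part (1) is the monotonicity of $A$. Since $x_n-y_n=c_n(a_n+b_n)$, we have
$$\langle z_n,x_n-y_n\rangle=\|x_n-y_n\|^2+c_n\langle x_n-x^*,a_n-a^*\rangle+c_n\langle y_n-x^*,b_n+a^*\rangle,$$
which gives (2). For (3), we use the maximal monotone operator $(x,b)\mapsto(Ax+b)\times(B^{-1}b-x)$ on $H\times H$ (see [14]). Its value at $(x_n,b_n)$ contains $(a_n+b_n,y_n-x_n)$, which tends to $0$ in norm. Its graph is sequentially weak-strong closed, so (3) follows. ∎

**Lemma 3.** *If $(\eta_n)$ and $(\tau_n)$ are nonincreasing, then (1.6) and (1.7) imply (1.5).*

*Proof.* Let $Q=\{n:\eta_n^2\le\tau_n\}$. If $Q$ is finite, then $\sum_n\tau_n<\infty$ and we take $\beta_n=\gamma_n$. Otherwise, let $j(n)$ be the least element of $Q$ with $j(n)\ge n$, and put $\beta_n=\gamma+\gamma_n-\gamma_{j(n)}$. By monotonicity,
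$$(\gamma_n-\beta_n)^2\le\eta_{j(n)}^2=\min\{\tau_{j(n)},\eta_{j(n)}^2\}\le\min\{\tau_n,\eta_n^2\}.$$
Moreover, $\beta_n=\gamma$ on $Q$. Each maximal block $i\le n<j$ outside $Q$ contributes at most $2\sum_{i\le n<j}\tau_n$ to the variation of $(\beta_n)$. These contributions are summable by (1.7). ∎

Our examples use Spingarn's partial inverse [15]. Let $H=H_1\oplus H_2$ be an orthogonal decomposition with projections $P_1,P_2$. Put
$$\sigma=P_1-P_2,\qquad D_n=e^{\gamma_n\sigma}=c_nP_1+c_n^{-1}P_2,\qquad\|w\|_n^2=\langle D_n^{-1}w,w\rangle.$$

**Lemma 4.** *Let $M$ be maximal monotone with $0\in M0$. Let $A=N_{H_1}$, and define $B$ by*
$$G(B)=\{(P_1p+P_2m,\ P_1m+P_2p):m\in Mp\}.$$
*Then $B$ is maximal monotone and $(0,0)\in S$. With $w_n=x_n-a_n$, we have $x_n=P_1w_n$, and (1.4) is equivalent to*
$$w_n=p_n+D_nm_n,\quad m_n\in Mp_n,\qquad w_{n+1}=w_n-\rho_nD_nm_n.\tag{2.1}$$
*The maps $w_n\mapsto p_n$ and $w_n\mapsto w_{n+1}$ are nonexpansive for $\|\cdot\|_n$.*

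*Proof.* Exchanging the $H_2$ components of $p$ and $m$ is a linear bijection of $H\times H$ that preserves $\langle p,m\rangle$. It therefore preserves maximal monotonicity. Since $G(A)=H_1\times H_2$, projecting (1.4) onto $H_1$ and $H_2$ gives (2.1). Finally, $D_nM$ is maximal monotone for the inner product of $\|\cdot\|_n$, so its resolvent is firmly nonexpansive in that norm. ∎

The next lemma provides a mesh that decreases neither too slowly nor too abruptly.

**Lemma 5.** *Let $(\mu_n)$ be positive and nonincreasing with $\sum_n\mu_n^2=\infty$, and let $K\ge1$. There are nonincreasing null sequences $0<\theta_n\le h_n\le1/(2K)$ such that*
$$\theta_n\le\mu_n,\qquad\sum_n\theta_n^2=\infty,\qquad\sum_n(h_n-\theta_n)\le1,\tag{2.2}$$
$$Kh_n^3\le h_n-h_{n+1}\le h_n/K.\tag{2.3}$$
*Moreover, put $t_n=\sum_{k<n}\rho_kh_k$. For each smooth periodic function $\varphi$ with mean zero, there is a constant $C_\varphi$, depending only on $\varphi$, such that*
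$$\Big|\sum_{k=n}^N\rho_k\theta_k^2\varphi(t_k)\Big|\le C_\varphi\theta_n\qquad(N\ge n).\tag{2.4}$$

*Proof.* Set $\theta_n=(\mu_n^{-2}+4K^2(n+1))^{-1/2}$. If $\sum_n\theta_n^2$ were finite, monotonicity would give $n\theta_n^2\to0$. Then $\theta_n/\mu_n\to1$, a contradiction. Since $\theta_{n+1}^{-2}\ge\theta_n^{-2}+4K^2$ and $(1+s)^{-1/2}\le1-s/4$ on $[0,1]$, we have
$$\theta_n-\theta_{n+1}\ge K^2\theta_n^3.\tag{2.5}$$

Let $h_0=\theta_0$ and $h_{n+1}=h_n-(h_n-\theta_{n+1})/K$. By induction, $\theta_{n+1}\le h_{n+1}\le h_n$. Using $3K^2h_n^2\le1$, we obtain
$$h_n\ge K(h_n-h_{n+1})\ge(h_n-\theta_n)+K^2\theta_n^3\ge K^2h_n^3.$$
This proves (2.3), and summation gives $\sum_n(h_n-\theta_n)\le Kh_0\le1$.

Let $\Phi$ be a periodic primitive of $\varphi$. By Taylor's formula and the inequality $h_k^2\le\theta_k^2+(h_k-\theta_k)$,
$$\rho_k\theta_k^2\varphi(t_k)=\theta_k\big(\Phi(t_{k+1})-\Phi(t_k)\big)+O\big(\theta_k(h_k-\theta_k)+\theta_k^3\big).$$
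Summed over $n\le k\le N$, the first term is $O(\theta_n)$ by Abel summation. So is the remainder, by (2.2) and (2.5). ∎

The last lemma describes a parametric resonance in the plane. Here $H=\mathbb C$, regarded as $\mathbb R^2$, and $H_1=\mathbb R$, so that $\sigma w=\bar w$.

**Lemma 6.** *For each $C_1>0$ there are $\Lambda\ge1$ and $0<\bar\omega\le\Lambda^{-2}$, depending only on $C_1$ and $\delta$, with the following property. Suppose that, on an interval of indices, (2.1) is run with*
$$\gamma_n=-\Lambda\omega_n\sin2\phi_n,\qquad\text{where } w_n=|w_n|e^{i\phi_n}\ne0,\quad0<\omega_n\le\bar\omega,\tag{2.6}$$
*and that $|m_n+i\omega_nw_n|\le C_1\omega_n^2|w_n|$ and $|\omega_{n+1}-\omega_n|\le C_1\omega_n^3$. Put $U_n=\log|w_n|+\frac18\Lambda\omega_n\sin4\phi_n$. Then, for a suitable choice of the arguments $\phi_n$,*
$$\tfrac\delta2\omega_n\le\phi_{n+1}-\phi_n\le3\omega_n,\qquad|\gamma_{n+1}-\gamma_n|\le7\Lambda\omega_n^2,\qquad\omega_n^2\le U_{n+1}-U_n\le2\Lambda\omega_n^2.$$

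*Proof.* If $\bar\omega$ is small and $\Lambda^2\bar\omega\le1$, the constants in the following estimates depend only on $C_1$. We have $D_nm_n=-i\omega_nw_n+i\gamma_n\omega_n\bar w_n+O(\omega_n^2|w_n|)$. Hence
$$\log(w_{n+1}/w_n)=i\rho_n\omega_n-i\rho_n\gamma_n\omega_ne^{-2i\phi_n}+O(\omega_n^2).$$
The imaginary part is $\rho_n\omega_n+O(\Lambda\omega_n^2)$, and the real part is $\frac12\rho_n\Lambda\omega_n^2(1-\cos4\phi_n)+O(\omega_n^2)$. The increment of $\frac18\Lambda\omega_n\sin4\phi_n$ is therefore $\frac12\rho_n\Lambda\omega_n^2\cos4\phi_n+O(\Lambda^2\omega_n^3)$. Thus
$$U_{n+1}-U_n=\tfrac12\rho_n\Lambda\omega_n^2+O(\omega_n^2).$$
All three assertions follow on choosing first $\Lambda$ large and then $\bar\omega$ small. ∎

## 3. The relaxed Douglas-Rachford algorithm

For a constant step, the weak convergence of $(x_n,a_n)$ goes back to Svaiter [16]. With variable steps, the usual argument measures the $n$th iterate in a metric attached to $c_n$ and pays for every change of metric, which leads to (1.3). We measure it in the metric attached to $e^{\beta_n}$ instead. The discrepancy is then absorbed as relative errors are in [3, 4].

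**Theorem 7.** *Let $S\ne\emptyset$, and suppose that*

*(a) $0<\delta\le\rho_n\le2-\delta$;*

*(b) the steps satisfy (1.5);*

*(c) $\|e_n\|\le\varepsilon_n+\kappa_n\|x_n-y_n\|$, where $\varepsilon_n,\kappa_n\ge 0$, $\sum_n\varepsilon_n<\infty$ and $\sum_n\kappa_n^2<\infty$.*

*Then the sequence $(x_n,a_n)$ given by (1.4) converges weakly to a point of $S$, and $\sum_n\|x_n-y_n\|^2<\infty$.*

*Proof.* By (b), the sequences $(\beta_n)$ and $(\gamma_n)$ have a common finite limit $\log c$. Fix $\xi^*=(x^*,a^*)\in S$. For $\xi=(x,a)\in G(A)$, put
$$E(s,\xi)=e^{-s}\|x-x^*+e^s(a-a^*)\|^2=e^{-s}\|x-x^*\|^2+e^s\|a-a^*\|^2+2\langle x-x^*,a-a^*\rangle.$$
The last term is nonnegative, so $E(s,\xi)$ is comparable to $\|\xi-\xi^*\|^2$, uniformly for bounded $s$. Write
$$\xi_n=(x_n,a_n),\qquad s_n=\|x_n-y_n\|,\qquad V_n=1+E(\beta_n,\xi_n),$$
and let $C$ denote constants independent of $n$. By Lemma 2 (1), (2) and condition (c),
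$$s_n\le\|z_n\|\le CV_n^{1/2},\qquad\|\xi_{n+1}-\xi_n\|\le C(s_n+\varepsilon_n),\qquad\|\xi_{n+1}-\xi^*\|\le CV_n^{1/2}.\tag{3.1}$$

We have $c_nE(\gamma_n,\xi_{n+1})=\|z_n-\rho_n(x_n-y_n)+e_n\|^2$. Lemma 2 (2) gives $\|z_n-\rho_n(x_n-y_n)\|^2\le\|z_n\|^2-\rho_n(2-\rho_n)s_n^2$. Hence, for some $\alpha>0$,
$$E(\gamma_n,\xi_{n+1})-E(\gamma_n,\xi_n)\le-2\alpha s_n^2+C(\varepsilon_n+\kappa_ns_n)V_n^{1/2}.\tag{3.2}$$

The difference $E(\beta_n,\cdot)-E(\gamma_n,\cdot)$ is a quadratic form in $\xi-\xi^*$ of norm at most $C|\gamma_n-\beta_n|$. By (3.1), replacing $\gamma_n$ with $\beta_n$ on the left of (3.2) therefore costs at most $C|\gamma_n-\beta_n|(s_n+\varepsilon_n)V_n^{1/2}$. Also,
$$E(\beta_{n+1},\xi_{n+1})-E(\beta_n,\xi_{n+1})\le C|\beta_{n+1}-\beta_n|V_n.$$
Adding these estimates and using Young's inequality, we find
$$V_{n+1}\le\Big(1+C\big(\varepsilon_n+\kappa_n^2+(\gamma_n-\beta_n)^2+|\beta_{n+1}-\beta_n|\big)\Big)V_n-\alpha s_n^2.$$

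By Lemma 1 (1), $(V_n)$ converges and $\sum_ns_n^2<\infty$. Thus $(\xi_n)$ is bounded, and $\|x_n+ca_n-(x^*+ca^*)\|$ converges for each $\xi^*\in S$. Lemma 2 (3) places all weak cluster points of $(\xi_n)$ in $S$. Lemma 1 (2), with $Z=\{x+ca:(x,a)\in S\}$, shows that $x_n+ca_n$ converges weakly. Since $(x,a)\mapsto x+ca$ is injective on $G(A)$, the sequence $(\xi_n)$ has only one weak cluster point. ∎

Theorem 7 concerns only the steps that are actually used, so these may be computed from the iterates by any rule. We now come to the main result.

**Theorem 8.** *Let $(\rho_n)$ satisfy (1.2), let $\gamma\in\mathbb R$, and let $(\eta_n)$ and $(\tau_n)$ be nonnegative and nonincreasing. The following are equivalent:*

*(i) $\sum_n\min\{\tau_n,\eta_n^2\}<\infty$;*

*(ii) in every real Hilbert space, for all maximal monotone $A,B$ with $S\ne\emptyset$, all starting points and all steps satisfying (1.6), the sequence $(x_n,a_n)$ given by (1.4) converges weakly to a point of $S$;*

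*(iii) for all data as in (ii), the sequence $(x_n)$ is bounded.*

For example, $\eta_n=(n+1)^{-r}$ and $\tau_n=(n+1)^{-s}$, with $r,s\ge0$, form a valid safeguard exactly when $r>1/2$ or $s>1$.

To prove necessity, we prescribe an orbit and obtain the operator by extension, a method that goes back to Genel and Lindenstrauss [17]. A mesh condition like the first inequality in (2.3) is used by Bauschke and Tung [18] to construct orbits of a firmly nonexpansive operator. Our orbit is a travelling bump which passes alternately through $H_1$ and $H_2$ and gains norm from the changes of step. Its deceleration provides the monotonicity.

*Proof.* Lemma 3 and Theorem 7 give (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails. After rescaling the operators, we may assume $\gamma=0$. By Lemma 4, it suffices to find $M$ with $0\in M0$, and steps satisfying (1.6), for which (2.1) has a solution with $(P_1w_n)$ unbounded.

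*Step 1. The curve.* Let $H=L^2(\mathbb R)$, and let $H_1$ consist of the functions that vanish where $\cos s<0$. Then $\sigma$ is multiplication by $\operatorname{sgn}\cos s$. Fix an even $C^\infty$ function $\psi$ of norm one, supported in $[-\frac12,\frac12]$ and strictly decreasing on $[0,\frac12]$. Put
$$\Gamma(t)=\psi(\cdot-t),\qquad k(u)=\langle\Gamma(0),\Gamma(u)\rangle,\qquad\chi(t)=\langle\sigma\Gamma(t),\Gamma(t)\rangle,\qquad\ell=\|\psi'\|^2.$$
The function $k$ is smooth and even, with $k''(0)=-\ell<0$ and
$$k'(u)=\int_0^{1/2}|\psi'(s)|\big(\psi(u+s)-\psi(u-s)\big)\,ds.$$
Hence $k'\le0$ on $[0,\infty)$ and $k'<0$ on $(0,1)$. Consequently,
$$\inf_{0<u\le1-\zeta}\frac{-k'(u)}{u}>0\qquad\text{for each }\zeta\in(0,1).\tag{3.3}$$
The function $\chi$ is smooth, with $|\chi|\le1$, $\chi(0)=1$ and $\chi(t+\pi)=-\chi(t)$. Let $\nu>0$ be the mean of $\chi^2$, and set
$$\Lambda_0=2(\ell+3)/\nu,\qquad C_0=\Lambda_0\max\{2,C_\chi\},$$
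where $C_\chi$ is the constant in (2.4).

*Step 2. The steps and the orbit.* Apply Lemma 5 with $\mu_n=\min\{\eta_n,\sqrt{\tau_n}\}/C_0$ and with a large $K$, to be fixed in Step 5. Define
$$\gamma_n=\Lambda_0\sum_{j\ge n}\rho_j\theta_j^2\chi(t_j).$$
By (2.4), the series converges and
$$|\gamma_n|\le C_0\theta_n,\qquad|\gamma_{n+1}-\gamma_n|\le C_0\theta_n^2.\tag{3.4}$$
In particular, (1.6) holds. Next put $R_0=1$ and
$$r_n=\tfrac12\gamma_nh_n\chi'(t_n)-(\ell+2)h_n^2,\qquad R_{n+1}=R_n(1+\rho_nr_n).$$
Below, $C$ and the constants in $O(\cdot)$ depend only on $\psi$ and $\delta$, once $K$ is large. We have $r_n=O(h_n^2)$, so we may assume $|\rho_nr_n|\le\frac12$. Writing $\Gamma_n=\Gamma(t_n)$, and similarly for derivatives, define
$$w_n=R_n\Gamma_n,\qquad v_n=\frac{w_n-w_{n+1}}{\rho_n},\qquad p_n=w_n-v_n,\qquad m_n=D_n^{-1}v_n.$$
These vectors satisfy both equations in (2.1). They are supported in $[t_n-\frac12,t_{n+1}+\frac12]$. Taylor's formula gives
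$$v_n=-R_n\big(h_n\Gamma_n'+O(h_n^2)\big),\qquad m_n=-R_n(h_n\Gamma_n'+q_n),\tag{3.5}$$
where
$$q_n=\tfrac12\rho_nh_n^2\Gamma_n''+r_n\Gamma_n-\gamma_nh_n\sigma\Gamma_n'+O(h_n^3).\tag{3.6}$$
The remainders are bounded as indicated in the supremum norm, and hence also in $H$.

*Step 3. The orbit is unbounded.* By (2.3), $\sum_nh_n^3\le1$. Taylor's formula and summation by parts give
$$\sum_{n<N}\rho_nh_n\gamma_n\chi'(t_n)=\sum_{n<N}\gamma_n\big(\chi(t_{n+1})-\chi(t_n)\big)+O(1)=\Lambda_0\sum_{n<N}\rho_n\theta_n^2\chi(t_n)^2+O(1).$$
Apply (2.4) to $\chi^2-\nu$, and use (2.2) to replace $h_n^2$ with $\theta_n^2$. We obtain
$$\log R_N=\Big(\frac{\Lambda_0\nu}2-\ell-2\Big)\sum_{n<N}\rho_n\theta_n^2+O(1)=\sum_{n<N}\rho_n\theta_n^2+O(1)\to\infty.$$
Now $\|P_1w_n\|^2=R_n^2(1+\chi(t_n))/2$, while $t_n\to\infty$ and $t_{n+1}-t_n\to0$. Thus $(P_1w_n)$ is unbounded.

It remains to prove that the set $\{(0,0)\}\cup\{(p_n,m_n):n\ge0\}$ is monotone, since any maximal monotone extension of it will then serve as $M$.

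*Step 4. The origin and distant pairs.* We have $\langle\Gamma,\Gamma'\rangle=0$, $\langle\Gamma,\Gamma''\rangle=-\ell$ and $\langle\Gamma,\sigma\Gamma'\rangle=\chi'/2$. So (3.5) and (3.6) give, for large $K$,
$$\langle p_n,m_n\rangle=R_n^2\Big(\tfrac12\rho_n\ell h_n^2-r_n+\tfrac12\gamma_nh_n\chi'(t_n)-\ell h_n^2+O(h_n^3)\Big)\ge R_n^2h_n^2.\tag{3.7}$$
This settles the pairs that involve the origin. For $i<j$, put
$$\Omega=\langle p_j-p_i,m_j-m_i\rangle,\qquad u=t_j-t_i,\qquad h=h_i,\qquad\Delta=h_i-h_j\ge0.$$
If $u>2$, the vectors with indices $i$ and $j$ have disjoint supports, so $\Omega\ge0$ by (3.7).

Let $u\le2$. By homogeneity we may take $R_i=1$. Since $\sum_{i\le n<j}h_n\le u/\delta$, it follows from (3.4) and $r_n=O(h_n^2)$ that
$$h\le u/\delta,\qquad|\gamma_j-\gamma_i|\le Chu,\qquad|R_j-1|\le Chu\le\tfrac12.\tag{3.8}$$

Suppose that $1-\zeta\le u\le2$, where $\zeta\in(0,1)$. The supports then overlap in an interval of length at most $\zeta+2h$. Using (3.5) in the supremum norm on this interval, we get
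$$\langle p_i,m_j\rangle+\langle p_j,m_i\rangle=R_j\Delta k'(u)+O\big(h^2(\zeta+h)\big)\le Ch^2(\zeta+h).$$
Fix $\zeta$ so that $C\zeta\le\frac12$. For large $K$ the right side is at most $h^2$, and (3.7) gives $\Omega\ge0$.

*Step 5. Close pairs.* Let $u\le1-\zeta$. The second inequality in (2.3) gives $\Delta\le u/(K\delta)$. We also have $h^2u\le8\Delta/K$. Indeed, if $h_j\ge h/2$, the first inequality in (2.3) gives $\Delta\ge Kh_j^2u/2\ge Kh^2u/8$. Otherwise $\Delta\ge h/2\ge Kh^2$. Together with $h\le1/(2K)$, this yields
$$\Delta^2+h^2u^2+h\Delta u\le C\Delta u/K.\tag{3.9}$$

Since $\langle\Gamma_i,\Gamma_j'\rangle=k'(u)=-\langle\Gamma_i',\Gamma_j\rangle$, formula (3.5) gives the exact identity
$$\Omega=-R_j\Delta k'(u)+\langle w_j-w_i,\ q_i-R_jq_j\rangle-\langle v_j-v_i,\ m_j-m_i\rangle.\tag{3.10}$$
By (3.5) and (3.8), both $\|v_j-v_i\|$ and $\|m_j-m_i\|$ are $O(\Delta+hu)$. So the last term in (3.10) is $O(\Delta^2+h^2u^2)$.

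For the middle term, note that $\|w_j-w_i\|=O(u)$, and consider the parts of (3.6) in turn.

- The functions $k$ and $k''$ are even, and $R_j-1=O(u^2)$ by (3.8). Hence $\langle w_j-w_i,\Gamma_n\rangle$ and $\langle w_j-w_i,\Gamma_n''\rangle$ are $O(u^2)$ for $n\in\{i,j\}$. The first two parts therefore contribute $O(h^2u^2)$.
- By (3.4) and (3.8), $\|\gamma_ih_i\Gamma_i'-R_j\gamma_jh_j\Gamma_j'\|=O(h\Delta+h^2u)$. The third part contributes $O(h\Delta u+h^2u^2)$.
- The remainders contribute $O(h^3u)=O(h^2u^2)$.

Inserting these bounds and (3.9) into (3.10), we arrive at
$$\Omega\ge\Delta u\Big(\frac{-k'(u)}{2u}-\frac CK\Big).$$
The numbers $\zeta$ and $C$ do not depend on $K$. By (3.3), we can therefore fix $K$ so large that $\Omega\ge0$ for all these pairs. The set is monotone, and (iii) fails. ∎

## 4. The alternating direction method of multipliers

Let $f$ and $g$ be proper, lower semicontinuous, convex functions on real Hilbert spaces. Let $L$ and $Q$ be bounded linear operators into $H$, and let $d\in H$. To minimize $g(u)+f(v)$ subject to $Lu+Qv=d$, the ADMM with penalties $c_n$ computes
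$$\begin{cases}u_n\in\operatorname{argmin}_u\big\{g(u)+\langle\lambda_n,Lu\rangle+\frac{c_n}2\|Lu+Qv_n-d\|^2\big\},\\ v_{n+1}\in\operatorname{argmin}_v\big\{f(v)+\langle\lambda_n,Qv\rangle+\frac{c_n}2\|Lu_n+Qv-d\|^2\big\},\\ \lambda_{n+1}=\lambda_n+c_n(Lu_n+Qv_{n+1}-d).\end{cases}\tag{4.1}$$
Through Gabay's duality [7], Theorem 7 weakens the penalty condition of [9, 10] for this method.

**Corollary 9.** *Suppose that*

*(a) there is $(u^*,v^*,\lambda^*)$ with $-L^*\lambda^*\in\partial g(u^*)$, $-Q^*\lambda^*\in\partial f(v^*)$ and $Lu^*+Qv^*=d$;*

*(b) the minima in (4.1) are attained;*

*(c) the penalties satisfy (1.5).*

*Then $(\lambda_n)$ converges weakly to a dual solution, $\sum_n\|Lu_n+Qv_n-d\|^2<\infty$, and $g(u_n)+f(v_n)$ tends to the optimal value.*

*Proof.* Put $A=\partial(f^*\circ(-Q^*))$ and $B=\partial(g^*\circ(-L^*))+d$. Then $(\lambda^*,a^*)\in S$, where $a^*=-Qv^*$. For $n\ge1$, the optimality conditions in (4.1) show that
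$$x_n=\lambda_n,\qquad a_n=-Qv_n,\qquad b_n=d-Lu_n,\qquad y_n=x_n-c_n(a_n+b_n)$$
satisfy (1.4) with $\rho_n=1$. Theorem 7 gives the first two assertions. By the subgradient inequalities,
$$\langle\lambda^*,a_n+b_n\rangle\le g(u_n)+f(v_n)-g(u^*)-f(v^*)\le\langle y_n-x_n,b_n+a^*\rangle+\langle x_n,a_n+b_n\rangle,$$
and both bounds tend to $0$. ∎

The operator $B$ built for Theorem 8 need not be a subdifferential, so convex problems require separate examples. We state them for (1.4) with $A=\partial f$ and $B=\partial g$. When $\rho_n=1$, this is exactly (4.1) with $L=I$, $Q=-I$, $d=0$, penalties $1/c_n$ and $(u_n,v_n,\lambda_n)=(y_n,x_n,a_n)$. The conditions below are unchanged when $c_n$ is replaced with $1/c_n$.

We first show that the summability condition of [9] cannot be weakened if only the increments are controlled. Waiting between updates does not help either.

**Theorem 10.** *Let $(\rho_n)$ satisfy (1.2). In each of the following cases there are a closed subspace $V$ and a closed convex cone $W$ in $\ell^2$, a starting point, and steps of the stated kind, such that (1.4) with $A=N_V$ and $B=N_W$ gives an unbounded sequence $(x_n)$.*

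*(i) Numbers $\tau_n\ge0$ with $\sum_n\tau_n=\infty$ are given. The steps satisfy $|\gamma_{n+1}-\gamma_n|\le\tau_n$ and $c_n\to1$.*

*(ii) A bounded real sequence of unbounded variation is given. The sequence $(\gamma_n)$ is obtained by repeating each of its terms finitely many times.*

*Proof.* As in Hundal's example [19], the orbit will pass from one coordinate axis to the next, more and more slowly. Let $(\mathbf e_k)_{k\ge0}$ be the standard basis. Let $V=H_1$ be the closed span of the vectors with even index, and let $\ell^2_+$ be the nonnegative cone. For a summable sequence $\omega_k>0$ to be chosen, put
$$T_kp=\langle p,\mathbf e_{k+1}\rangle\mathbf e_k-\langle p,\mathbf e_k\rangle\mathbf e_{k+1},\qquad T=\sum_k\omega_kT_k,\qquad M=N_{\ell^2_+}+T.$$
The operator $T$ is bounded and skew, and it maps each of $H_1,H_2$ into the other. Hence $M$ is maximal monotone. The operator $B$ of Lemma 4 is $N_W$, where
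$$W=\{y:P_1y\ge0,\ P_2y\le TP_1y\}.$$
Indeed, the invertible change of variables $y\mapsto(P_1y,P_2y-TP_1y)$ shows that $b\in N_Wy$ means
$$P_1b-TP_2b\in P_1N_{\ell^2_+}(P_1y),\qquad P_2y-TP_1y\in P_2N_{\ell^2_+}(P_2b),$$
and these inclusions describe $G(B)$.

Put $\Pi_n=\exp\big(\frac12\sum_{j<n}|\gamma_{j+1}-\gamma_j|\big)$. Then
$$\|w\|_{n+1}/\Pi_{n+1}\le\|w\|_n/\Pi_n.\tag{4.2}$$
Equality holds if $w\in H_1$ and $\gamma_{n+1}\le\gamma_n$, or if $w\in H_2$ and $\gamma_{n+1}\ge\gamma_n$.

We construct the steps and a comparison sequence $(\hat w_n)$ in stages. Stage $k$ starts at a time $n_k$ at which $\hat w_{n_k}$ is a positive multiple of $\mathbf e_k$ with $\|\hat w_{n_k}\|_{n_k}=\Pi_{n_k}$. We take $n_0=0$, with $\gamma_0=0$ in case (i) and $\gamma_0$ the first given term in case (ii). Each stage has two parts.

*Turning.* Keep $\gamma_n$ constant, and let $\hat w_n,\hat p_n$ follow (2.1) with $\omega_kT_k$ in place of $M$. Identify the span of $\mathbf e_k,\mathbf e_{k+1}$, with the norm $\|\cdot\|_n$, isometrically with $\mathbb C$, so that these vectors point along $1$ and $i$. Then $D_nT_k$ is multiplication by $-i$, and
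$$\hat p_n=\frac{\hat w_n}{1-i\omega_k},\qquad\hat w_{n+1}=\hat w_n\exp\big(i\rho_n\omega_k+O(\omega_k^2)\big),\qquad|\hat w_{n+1}|\le|\hat w_n|.$$
Continue as long as $\hat p_n$ lies in the closed first quadrant. This takes $O(1/\omega_k)$ steps and ends at $i\Pi_{n_k}(1+O(\omega_k))$, with constants depending only on $\delta$. Replace this last point with $i\Pi_{n_k}$.

*Holding.* Keep $\hat w_n=\hat p_n$ fixed on the ray of $\mathbf e_{k+1}$. Move $\gamma_n$ monotonically, upward for even $k$ and downward for odd $k$. In case (i), move it to $(-1)^k/(k+1)$ with increments at most $\tau_n$; this takes finitely many steps. In case (ii), split the given sequence into finite stretches that are alternately nondecreasing and nonincreasing, and run through the next stretch. Equality holds in (4.2) for $\hat w_n$ throughout, so stage $k+1$ starts as required.

In both cases $\Pi_n\to\infty$. We now compare $(\hat w_n)$ with the true orbit. Let $p$ be a nonnegative combination of $\mathbf e_k$ and $\mathbf e_{k+1}$. Then $-\sum_{j<k}\omega_jT_jp\in N_{\ell^2_+}p$. If $p$ is a multiple of $\mathbf e_{k+1}$, then also $-T_kp\in N_{\ell^2_+}p$. Thus, apart from the one replacement, stage $k$ follows (2.1) exactly for the operator $N_{\ell^2_+}+\sum_{j\le k}\omega_jT_j$.

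At $\hat p_n$, the operator $M$ has the additional term $\omega_{k+1}T_{k+1}\hat p_n$, and $\|D_nT_{k+1}\hat p_n\|_n\le\|\hat p_n\|_n\le\Pi_n$. By Lemma 4, this changes one step by at most $2\omega_{k+1}\Pi_n$ in the norm $\|\cdot\|_n$. Let $(w_n)$ solve (2.1) for $M$ with $w_0=\hat w_0$. Lemma 4 and (4.2) give
$$\sup_n\frac{\|w_n-\hat w_n\|_n}{\Pi_n}\le\sum_k\big(C\omega_k+2\omega_{k+1}(n_{k+1}-n_k)\big).$$
Since $n_{k+1}$ depends only on $\omega_0,\dots,\omega_k$, we can choose the $\omega_k$ recursively so that this sum is at most $\frac12$. For even $k$ we then have $\|x_{n_k}\|_{n_k}\ge\Pi_{n_k}/2$. As $(\gamma_n)$ is bounded, $(x_n)$ is unbounded. ∎

The last theorem shows that the exponent $1/2$ in the bound on $|\gamma_n|$ is sharp even for two subspaces. It also shows that divergence with convergent steps occurs in finite dimensions.

**Theorem 11.** *Let $(\rho_n)$ satisfy (1.2).*

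*(i) Let $(\eta_n)$ and $(\tau_n)$ be nonnegative and nonincreasing, with $\limsup_n n\min\{\tau_n,\eta_n^2\}=\infty$. There are closed subspaces $V,W$ of $\ell^2$, a starting point, and steps satisfying (1.6) with $\gamma=0$, such that (1.4) with $A=N_V$ and $B=N_W$ gives an unbounded sequence $(x_n)$.*

*(ii) There are a line $V\subset\mathbb R^2$, a smooth convex function $g$ on $\mathbb R^2$ that attains its minimum over $V$, a starting point, and steps with*
$$\gamma_n=O(n^{-1/3}),\qquad\gamma_{n+1}-\gamma_n=O(n^{-2/3}),$$
*such that (1.4) with $A=N_V$ and $B=\nabla g$ gives an unbounded sequence $(x_n)$.*

*Proof.* (i) On $\mathbb C$, take $Mp=-i\omega p$. The operator $B$ of Lemma 4 is then the normal cone operator of the line $\mathbb R(1-i\omega)$. For small $\omega$, Lemma 6 applies with $\omega_n=\omega$ and $C_1=6$. Put $\mu_n=\min\{\eta_n,\sqrt{\tau_n},(n+1)^{-1/4}\}$, so that $\mu_n\to0$ and $\limsup_nn\mu_n^2=\infty$.

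Start with $n_0=0$ and $\gamma_0=0$, and suppose that the steps have been chosen up to a time $n_k$ with $\gamma_{n_k}=0$. Take $N$ with $N\mu_N^2$ sufficiently large, and put $\omega=\mu_N/(7\Lambda)$. Each of the first $n_k$ steps of (2.1) is a linear map $I+O(\omega)$. Hence some $w_0$ with $|w_0|\le2$ gives $w_{n_k}=1$.

From then on use the rule (2.6). By Lemma 6, $|\gamma_n|\le\mu_N$ and $|\gamma_{n+1}-\gamma_n|\le\mu_N^2$. Since $N\omega$ is large, there is $n'\in[N/2,N-1]$ with $\phi_{n'}$ within $3\omega$ of $\pi\mathbb Z$. At this time
$$|\gamma_{n'}|\le6\Lambda\omega^2\le\mu_N^2,\qquad|\operatorname{Re}w_{n'}|\ge\tfrac12\exp\big((N/2-n_k)\omega^2-1\big)\ge4^k.$$
Put $n_{k+1}=n'+1$ and $\gamma_{n_{k+1}}=0$. The resulting steps satisfy (1.6). Now take the orthogonal sum of these planar problems, multiplying the $k$th starting point by $2^{-k}$. The iteration acts on each plane separately, so $\sup_n\|x_n\|\ge2^k$ for every $k$.

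(ii) For $p=s+it$ and constants $K,R\ge3$, put
$$\omega(p)=\frac1{\log(R+|p|^2)},\qquad\Psi(s,t)=\omega(p)\,st+K\omega(p)^2(s^2-t^2).$$
We have $|p||\nabla\omega|+|p|^2|\nabla^2\omega|\le C\omega^2$ with an absolute constant. Therefore both $\Psi_{ss}$ and $-\Psi_{tt}$ equal $2K\omega^2+O(\omega^2+K\omega^3)$. Fix $K$ so that they are positive for all large $R$. Then $M=\Psi_s-i\Psi_t$ is continuous and monotone, hence maximal monotone, and
$$Mp=-i\omega(p)p+O\big(\omega(p)^2|p|\big).$$
With $V=\mathbb R$, the operator $B$ of Lemma 4 is the gradient of the convex function
$$g(y_1,y_2)=\max_t\{\Psi(y_1,t)+ty_2\}.$$
This function is finite and smooth, because $\Psi_{tt}<0$ and $\Psi(y_1,t)/|t|\to-\infty$ as $|t|\to\infty$. It is minimal at the origin.

Put $\omega_n=\omega(w_n)$. If $|\gamma_n|\le1$ and $R$ is large, (2.1) gives $|p_n-w_n|+|w_{n+1}-w_n|=O(\omega_n|w_n|)$. By the bound on $\nabla\omega$, both $\omega(p_n)$ and $\omega_{n+1}$ equal $\omega_n+O(\omega_n^3)$. So the two estimates assumed in Lemma 6 hold with a constant $C_1$ independent of $R$. Fix $R$ so large that also $\omega\le\bar\omega$, start from $w_0=\sqrt R$, and use the rule (2.6).

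By Lemma 6, $U_n$ increases, and hence $1/\omega_n=2U_n+O(1)$. It follows that $U_{n+1}^3-U_n^3$ lies between two positive constants. Thus $|w_n|\to\infty$ and $\omega_n$ is comparable to $n^{-1/3}$, which gives the bounds on the steps. Finally, $\phi_n\to\infty$ with increments tending to $0$, so $x_n=\operatorname{Re}w_n$ is unbounded. ∎

Theorems 10 and 11 do not determine the exact form of the criterion (1.7) when $A$ and $B$ are restricted to subdifferentials. We leave open whether, for that class, the safeguard (1.6) can be valid when $\min\{\tau_n,\eta_n^2\}$ is $O(1/n)$ but not summable.

## Abbreviations

ADMM: alternating direction method of multipliers; DRA: relaxed Douglas-Rachford algorithm; RPPA: relaxed proximal point algorithm.
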